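\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}

\title{Sparse-Aware Networks for Nonlinear Functionals without Incoherence:\\ Adaptive Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Huang, Feng, Zhou and Kutyniok showed that sparsity helps ReLU networks to approximate a $\beta$-H\"older functional from point samples of its argument. Their theorem needs an incoherent dictionary, and its constants grow with the sparsity and the number of samples. We remove the coherence condition and obtain absolute constants. The only hypothesis is a one-sided sampling inequality, which is also necessary. One network adapts to the sparsity of each input. For $s$-sparse inputs and $K$ weights, the rate improves from $(K/\log K)^{-\beta/s}$ to the optimal $(K\log^2K)^{-\beta/s}$ at the same depth. For randomly sampled bounded orthonormal systems we determine the minimax error jointly in sparsity, dictionary size, model error, depth and network size. For coefficient decay of order $\alpha$, the rate $(\log K)^{-\beta(\alpha-3/2)}$ improves to the exact order $(\log K)^{-\beta(\alpha+1/2)}$, with nearly quadratically fewer samples. We also find the exact order for mixed smoothness classes.
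\end{abstract}

\section{Introduction}

Approximating a nonlinear functional is a basic step in operator learning. The network sees finitely many values of the input function, and for general H\"older functionals the known rates are very slow \cite{MH,Song,Lan}. It is therefore natural to exploit structure in the inputs.

Li, Huang, Feng, Zhou and Kutyniok \cite{Li} use sparsity in a dictionary $\cD_N$ of $N$ functions. They assume that $m$ sample points discretize the $L_p$ norm on $2s$-sparse combinations, and that $s<\frac12(1+1/\mu)$, where $\mu$ is the mutual coherence of the sampled dictionary. A convolutional encoder performs $M$ thresholding steps and is followed by a decoder of depth $O(\log K)$ with $O(K)$ weights. For a $\beta$-H\"older functional on a bounded class $F$, their main theorem bounds the error by
\begin{equation}\label{eq:old}
C_7^\beta e^{-C_5\beta M}+C_8^\beta\,\sigma_s(F,\cD_N)_\infty^\beta+C_9(K/\log K)^{-\beta/s},
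\end{equation}
where $\sigma_s(F,\cD_N)_\infty$ is the best $s$-term error in the uniform norm.

By the Welch bound, the coherence condition forces $s=O(\sqrt m)$ whenever $N\ge2m$. Even for randomly sampled orthogonal systems, the estimates in \cite{Li} are $C_8\asymp s\sqrt m$ and $C_9\lesssim(s^2mN^2)^\beta$. Which of these restrictions and losses belong to the problem itself? The \textbf{contributions} of this paper are the following.

\begin{itemize}
\item \emph{An Adaptive Bound for Arbitrary Dictionaries}: Theorem~\ref{thm:main} has no coherence condition and no encoder error term. The factor $C_8$ is replaced by the discretization constant, and the best sparsity level is chosen separately for each input.
\item \emph{Matching Lower Bounds}: The sampling hypothesis is necessary, and the rate in $K$ is optimal for every nondegenerate dictionary (Proposition~\ref{prop:nec}). For orthonormal systems, Theorem~\ref{thm:minimax} also identifies the dependence on $s$ and $N$.
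\item \emph{Nearly Linear Sample Size}: For bounded orthonormal systems, order $s\log^2(2s)\log(eN)$ random samples suffice, in place of $s^2\log N$.
\item \emph{Exact Rates for Two Input Classes}: For both classes studied in \cite{Li}, the exponent of $\log K$ improves by $2\beta$, and the smoothness threshold drops from $3/2$ to $0$. The new rates are optimal, including the power of $\log\log K$.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. The general bounds are in Section~\ref{sec:main}. Sections~\ref{sec:samp} and~\ref{sec:ex} treat random sampling and the two input classes, and Section~\ref{sec:con} lists what remains open. All proofs are in the appendices.

\section{Related works}\label{sec:rel}

\subsection{Approximation of functionals}
Logarithmic rates on classical smoothness balls appear in \cite{MH,Song}. Exponential complexity lower bounds are proved in \cite{LS} for the number of weights, and in \cite{Lan} for the number of bits in terms of the entropy of the input class. Liu and Shen \cite{LiuShen} obtain matching parameter bounds at fixed depth for H\"older maps with fixed finite-dimensional factors. In the sparse setting of \cite{Li}, the relevant subspace varies with the input and must be found from the samples.

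\subsection{Depth and low-dimensional structure}
Bit extraction gives optimal rates for deep networks on cubes \cite{Y18,SYZ,Nag}, and VC dimension gives the lower bounds \cite{Y17,BHLM}. We use both tools. Nagler and Langer \cite{NL} extend the fast rates to sets of low Minkowski dimension. For exactly sparse inputs and fixed $m,N,s$, the exponent $2\beta/s$ of very deep networks is therefore not new. Here $m,N,s$ may grow with $K$ and the inputs are only approximately sparse, so the main difficulty is to avoid constants that depend on the dimension or on the set.

\subsection{Sparse sampling recovery}
Dai and Temlyakov \cite{DT} showed that one-sided discretization yields Lebesgue-type inequalities for sparse recovery and is close to necessary for them; see also \cite{LMT}. The sampling term in our bound follows their principle. Our task is to realize it, together with the functional, within the optimal network size.

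\section{Preliminaries and Background}\label{sec:pre}

\subsection{Notations}
Let $\Omega$ be a compact metric space with a Borel probability measure $\nu$. Let $\cC(\Omega)$ be the real continuous functions, with the uniform norm $\|\cdot\|_\cC$. Fix $p,q\in[1,\infty]$ and $\beta\in(0,1]$. The class $\cH_p^\beta$ consists of all $\cP:\cC(\Omega)\to\R$ with
\[
|\cP(f)-\cP(g)|\le\|f-g\|_{L_p(\nu)}^\beta .
\]
For sample points $\xi=(\xi_1,\dots,\xi_m)$ put $\tilde f=(f(\xi_j))_{j=1}^m$. On $\R^m$ we use $\|y\|=\|y\|_{q,m}=(\frac1m\sum_j|y_j|^q)^{1/q}$, which is the maximum norm if $q=\infty$. The Euclidean norm is $\|\cdot\|_2$. Logarithms are natural. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

\subsection{Functional neural networks}
The \emph{size} of a network is its number of nonzero weights and biases. Let $\cN(L,K)$ be the class of layered ReLU networks of depth at most $L$ and size at most $K$, where always $K\ge3$. As in \cite{Li}, the weights may have any magnitude.

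A functional network is a decoder $\psi\in\cN(L,K)$ composed with an encoder $\phi$. Our upper bounds use the identity encoder, which is a convolution with one nonzero parameter. They therefore hold within the architecture of \cite{Li} when $L=O(\log K)$. Our lower bounds allow any encoder that is chosen before the functional. They concern
\[
\cE(F,\xi;K,L)=\inf_{\phi:\R^m\to\R^K}\ \sup_{\cP\in\cH_p^\beta}\ \inf_{\psi\in\cN(L,K)}\ \sup_{f\in F}|\cP(f)-\psi(\phi(\tilde f))| .
\]
Layers that depend on $\cP$ are counted as part of $\psi$. Put
\[
V=KL\log(eK/L),\qquad V^+=K\min\{L\log K,\,K\}\qquad(1\le L\le K).
\]
For fixed $\gamma\in(0,1)$, we have $V\asymp V^+$ whenever $L\le K^{1-\gamma}$ or $L\ge\gamma K$.

\subsection{Sparse approximation from samples}
Let $\cD_N=\{u_i\}_{i=1}^N\subset\cC(\Omega)$ and $1\le s\le N$. Let $\Sigma_t$ be the set of linear combinations of at most $t$ elements of $\cD_N$. Define
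\[
\|f\|_\xi=\max\{\|f\|_{L_p},\|\tilde f\|\},\qquad \sigma_t(f)=\inf_{g\in\Sigma_t}\|f-g\|_\xi .
\]
Since $\|f\|_\xi\le\|f\|_\cC$, the quantity $\sigma_t(f)$ is at most the uniform best $t$-term error.

\begin{ass}\label{a1}
There is $D\ge1$ such that $\|g\|_{L_p}\le D\|\tilde g\|_{q,m}$ for all $g\in\Sigma_{2s}$.
\end{ass}

For $q=p$, this is the lower half of the discretization assumption in \cite{Li}. It is weakest for $q=\infty$. The following restricted isometry condition is optional. It only enlarges the range of network sizes covered by the theorem.

\begin{ass}\label{a2}
We have $q=2$, and the matrix $A=m^{-1/2}(u_i(\xi_j))_{j,i}$ satisfies $\frac34\|w\|_2^2\le\|Aw\|_2^2\le\frac54\|w\|_2^2$ for all $w$ with at most $3s$ nonzero entries.
\end{ass}

\section{Optimal rates of approximating nonlinear functionals}\label{sec:main}

\subsection{Error bound for H\"older continuous functionals}
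Put $T_t=\binom Nt$, or $T_t=\min\{\binom Nt,N^2\}$ if Assumption~\ref{a2} holds. Let $C_0$ be a sufficiently large absolute constant. Call a level $t\in\{1,\dots,s\}$ \emph{admissible} if $K\ge C_0^tm^2T_t\log^2K$, and set
\[
\varepsilon_t=\frac Nt\Big(\frac{m^2}{KL\log(eK/L)}\Big)^{1/t}\ \text{ if $t$ is admissible},\qquad\varepsilon_t=1\ \text{ otherwise}.
\]

\begin{theorem}[Adaptive functional approximation]\label{thm:main}
Let Assumption~\ref{a1} hold, and let $B>0$ and $C_0\log K\le L\le K$. For every $\cP\in\cH_p^\beta$ there is $\Phi\in\cN(L,K)$ such that every $f\in\cC(\Omega)$ with $\|\tilde f\|\le B$ satisfies
\begin{equation}\label{eq:main}
|\cP(f)-\Phi(\tilde f)|\le CD^\beta\min_{1\le t\le s}\big(\sigma_t(f)+B\varepsilon_t\big)^\beta .
\end{equation}
Given a nonempty set $G\subset\Sigma_s$ with $C_0m^2|G|\log^2K\le K$, one can choose $\Phi$ so that, in addition,
\begin{equation}\label{eq:code}
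|\cP(f)-\Phi(\tilde f)|\le CD^\beta\Big(\min_{g\in G}\|f-g\|_\xi+BK^{-2}\Big)^\beta .
\end{equation}
The constant $C$ is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In each sparse subspace we choose a lattice adapted to the sample norm. The network finds a nearly best lattice point and reduces its coordinates modulo an integer. This produces an index in a short interval, and the functional is Lipschitz in that index. A single univariate network then serves all supports and all sparsity levels.

At the depth used in \cite{Li}, admissibility can be dropped from the statement.

\begin{corollary}\label{cor:log}
Let Assumption~\ref{a1} hold. For all $K\ge3$, $B>0$ and $\cP\in\cH_p^\beta$ there is $\Phi\in\cN(C\log K,K)$ such that, whenever $\|\tilde f\|\le B$,
\[
|\cP(f)-\Phi(\tilde f)|\le CD^\beta\min_{1\le t\le s}\bigg(\sigma_t(f)+B\,\frac Nt\Big(\frac{m^2\log^4(3mN)}{K\log^2K}\Big)^{1/t}\bigg)^\beta .
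\]
\end{corollary}

In \eqref{eq:old}, the sparsity level is chosen for the whole class $F$. Here the minimum is taken for each input, and the network depends on the class only through $B$.

\subsection{Lower bounds}
The first result applies to every dictionary and every $p$. The proofs for this subsection are in Appendix~\ref{app:low}.

\begin{proposition}\label{prop:nec}
Let $F=\{f:\|f\|_\cC\le1,\ \inf_{g\in\Sigma_s}\|f-g\|_\cC\le\delta\}$. Let $D_*\in[1,\infty]$ be the least constant in Assumption~\ref{a1} for $q=\infty$.
\begin{enumerate}
\item If $D_*=\infty$, then $\inf_{K,L}\cE(F,\xi;K,L)>0$, even for $\delta=0$.
\item Suppose that $D_*<\infty$, that $\nu$ has no atoms, and that $\cD_N$ contains $s$ functions that are linearly independent in $L_p$. There are $c_*,\delta_*>0$, independent of $K$ and $L$, such that for $0\le\delta\le\delta_*$,
\[
\cE(F,\xi;K,L)\ge\max\big\{\tfrac12(D_*\delta/4)^\beta,\ c_*(V^+)^{-\beta/s}\big\}.
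\]
\end{enumerate}
\end{proposition}

Thus the hypothesis and the factor $D^\beta$ in front of $\sigma_s^\beta$ are both needed. On exactly sparse inputs, the optimal rate is $(K\log^2K)^{-\beta/s}$ at depth $\lceil C_0\log K\rceil$, and $K^{-2\beta/s}$ at depth $K$.

The next theorem is uniform in the dictionary. For $0\le\delta\le1$ and $x\ge1$ let
\begin{gather*}
F_{s,\delta}=\{g+h:\ g\in\Sigma_s,\ \|g\|_{L_2}\le1,\ \|h\|_\cC\le\delta\},\\
\Delta(x)=\min\Big\{1,\ \min_{1\le t\le s}\Big(\sqrt{1-t/s}+\frac Nt\,x^{-1/t}\Big)\Big\}.
\end{gather*}

\begin{theorem}[Minimax error]\label{thm:minimax}
Let $p=2$, let $\nu$ have no atoms, and let $\cD_N$ be orthonormal. Suppose that Assumption~\ref{a2} holds, $6\le s\le N$, and $C_0\log K\le L\le K$. Then
\[
c\big(\delta+\Delta(V^+)\big)^\beta\le\cE(F_{s,\delta},\xi;K,L)\le C\big(\delta+m^{7/s}\Delta(V)\big)^\beta .
\]
In particular, if $\log m\le s/\gamma$, and either $L\le K^{1-\gamma}$ or $L\ge\gamma K$, then
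\[
\cE(F_{s,\delta},\xi;K,L)\asymp\big(\delta+\Delta(KL\log(eK/L))\big)^\beta,
\]
with constants depending only on $\gamma\in(0,1)$.
\end{theorem}

Both the factor $N/t$ and the minimum over $t$ in \eqref{eq:main} therefore appear in the true minimax error.

\section{Sample size requirements for random sampling}\label{sec:samp}

Since coherence plays no role, known restricted isometry bounds apply directly. The following is the orthonormal case of \cite[Theorem 2.3]{BDJR}.

\begin{lemma}[\cite{BDJR}]\label{lem:rip}
Let $\cD_N$ be orthonormal in $L_2(\nu)$ with $\|u_i\|_\cC\le H$. Let $\xi_1,\dots,\xi_m$ be independent with law $\nu$. If $m\ge CH^2s\log^2(2sH^2)\log(eN)$, then Assumption~\ref{a2} holds with probability at least $1-2\exp(-cm/(H^2s))$.
\end{lemma}

On this event, Assumption~\ref{a1} holds for $p\le2$ with $q=2$ and $D=2/\sqrt3$. The coherence estimate in \cite{Li} requires $m\gtrsim H^2s^2\log N$. For fixed $H$ and $\log N\le2^s$, the smallest $m$ allowed by the lemma satisfies $\log m=O(s)$, as required in the last part of Theorem~\ref{thm:minimax}.

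\section{Exact rates for specific input function spaces}\label{sec:ex}

In this section $p=2$. Constants may depend on the parameters of the class, $K$ is sufficiently large, and $C_0\log K\le L\le K$. The proofs are in Appendix~\ref{app:ex}.

\subsection{Functions with fast coefficient decay}
Let $\{u_i\}_{i\ge1}\subset\cC(\Omega)$ be orthonormal with $\|u_i\|_\cC\le H$, and let
\[
A_1^\alpha=\Big\{\sum_ic_iu_i:\ \sum_i|c_i|\,i^\alpha\le1\Big\}.
\]
The orthogonal systems in \cite{Li} have this form after rescaling.

\begin{corollary}\label{cor:A}
Let $\alpha>0$, and draw $m\ge C\log K(\log\log K)^3$ independent points with law $\nu$. With probability at least $1-2\exp(-(\log\log K)^3)$,
\[
\cE(A_1^\alpha,\xi;K,L)\asymp(\log K)^{-\beta(\alpha+1/2)} .
\]
The upper bound uses the identity encoder. The lower bound holds for every sample set, and every set of $m$ points also satisfies $\cE\ge c\,m^{-\beta(\alpha+1/2)}$.
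\end{corollary}

The upper bound holds for finite dictionaries too, with constants independent of their size.

\subsection{Functions with mixed smoothness}
Let $\Omega=\mathbb T^d$ with normalized Lebesgue measure. For $j\ge0$, let $\Gamma_j$ be the union of the sets $\{k\in\mathbb Z^d:\lfloor2^{n_i-1}\rfloor\le|k_i|<2^{n_i}\text{ for all }i\}$ over $n\in\mathbb N_0^d$ with $n_1+\dots+n_d=j$. The class $W_A^{a,b}$ consists of the real functions with
\[
\sum_{k\in\Gamma_j}|\hat f(k)|\le2^{-aj}\max\{j,1\}^{(d-1)b}\qquad(j\ge0).
\]

\begin{corollary}\label{cor:W}
Let $a>0$, $b\in\R$, and $\varrho(n)=n^{-a-1/2}(\log n)^{(d-1)(a+b)}$. With the sampling and probability of Corollary~\ref{cor:A},
\[
\cE(W_A^{a,b},\xi;K,L)\asymp\varrho(\log K)^\beta .
\]
The upper bound uses the identity encoder. The lower bound holds for every sample set, and every set of $m$ points also satisfies $\cE\ge c\,\varrho(m+2)^\beta$.
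\end{corollary}

\subsection{Discussion}
Table~\ref{tab} compares the results with those of \cite{Li}. By the last statements of the two corollaries, order $\log K$ samples are necessary for the optimal rates. Our sample size exceeds this by a factor $(\log\log K)^3$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Li et al.\ \cite{Li} & This paper\\
\midrule
Coherence condition & $s<\frac12(1+1/\mu)$ & none\\
Factor on $\sigma_s$ (random points) & $s\sqrt m$ & $O(1)$\\
Sparse inputs, depth $O(\log K)$ & $(K/\log K)^{-\beta/s}$ & $(K\log^2K)^{-\beta/s}$\\
$A_1^\alpha$ & $n^{-\beta(\alpha-3/2)}(\log n)^{\beta(\alpha-1)}$ & $n^{-\beta(\alpha+1/2)}$\\
$W_A^{a,b}$ & $n^{-\beta(a-3/2)}(\log n)^{\beta(v+a-1/2)}$ & $n^{-\beta(a+1/2)}(\log n)^{\beta v}$\\
Smoothness & $\alpha,a>3/2$ & $\alpha,a>0$\\
Samples for these classes & $n^2/\log n$ & $n\log^3n$\\
\bottomrule
\end{tabular}
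\caption{Here $n=\log K$ and $v=(d-1)(a+b)$. The three rates on the right are optimal.}\label{tab}
\end{table}

\section{Conclusion and future work}\label{sec:con}

One-sided discretization is necessary and sufficient for approximating all H\"older functionals from samples of sparse inputs. Under this condition, a single network attains the optimal rate in $K$ at every sparsity level.

Some gaps remain. For a general dictionary our network searches all supports, which is the reason for the admissibility condition. We do not know whether that condition can be removed at large depth without Assumption~\ref{a2}. We have not removed the factor $m^{7/s}$ for small $s$, or the factor $(\log\log K)^3$ in the sample size. For $L=K^{1-o(1)}$ with $L=o(K)$, the quantities $V$ and $V^+$ can differ by up to a logarithmic factor, as do the VC bounds in \cite{BHLM}. Finally, the construction uses large weights that depend discontinuously on $\cP$, and it gives no training guarantee.

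\appendix

\section{Proofs of the upper bounds in Section~\ref{sec:main}}\label{app:main}

\subsection{Networks on finite input sets}
We store a number $x$ as the pair $(x)_+,(-x)_+$. Networks can then be composed or run in parallel. The resulting size is at most a constant times the sum of the sizes, plus $O(1)$ for each number carried through a layer.

Suppose that $x$ ranges over a finite set and $b\in\{0,1\}$. For large $R$,
\[
\mathbf 1\{x\ge0\}=(1+Rx)_+-(Rx)_+,\qquad bx=(x-R(1-b))_+-(-x-R(1-b))_+ .
\]
On a finite input set, all intermediate quantities take finitely many values. Comparisons, Boolean operations and multiplication by a bit are therefore exact and have constant cost. We use two consequences.
\begin{itemize}
\item The ranks of $n$ numbers, with ties broken by index, are computed in constant depth and size $O(n^2)$. So is the indicator vector of the first minimizer.
\item Among $n$ records of $O(1)$ numbers, a knockout tournament selects one with the smallest first entry, in depth $O(\log2n)$ and size $O(n)$.
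\end{itemize}

Fix $\eta\in(0,1]$ and put $\ell=\log(3m/\eta)$.

\begin{lemma}\label{lem:norm}
There is a function $r:\R^m\to\R$ with $\|x\|\le r(x)\le4(\|x\|+\eta)$. On any finite subset of $\{\|x\|\le100\}$ it is computed in constant depth and size $O(m\ell)$.
\end{lemma}

\begin{proof}
For $a\ge0$ let $[a]=\eta+\sum_{k\ge0}\eta2^k\mathbf 1\{a>\eta2^k\}$. Then $a\le[a]\le2a+\eta$. For $q<\infty$, put $x'=([|x_i|])_i$ and $r(x)=[\|x'\|]$, which satisfies the stated inequalities. Since $|x_i|\le100m$, the maps $a\mapsto[|a|]^q$ and $a\mapsto[a^{1/q}]$ are step functions with $O(\ell)$ jumps on the relevant ranges. This gives the network. For $q=\infty$, put $r(x)=[\|x\|]$. Each of the $O(\ell)$ tests $\|x\|>\eta2^k$ is a disjunction of $2m$ comparisons.
\end{proof}

The next lemma supplies the index. It avoids linear projections and coordinate boxes, which would introduce factors depending on $t$.

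\begin{lemma}\label{lem:lat}
Let $X\subset\R^m$ be a subspace of dimension at most $t$, where $t\ge1$. Let $h=2^{-j}\in[\eta,1]$ with $j$ an integer, and put $n=64/h$. There are a finite set $Q\subset\{v\in X:\|v\|\le14\}$ and a map $\iota:Q\to\{0,\dots,2n^t-1\}$ with
\begin{equation}\label{eq:index}
\|v-v'\|\le h\,|\iota(v)-\iota(v')|\qquad(v,v'\in Q).
\end{equation}
On any finite subset of $\{\|z\|\le2\}$, a network of depth $O(\ell)$ and size $C^tm\ell^2$ computes a point $v\in Q$ and its index $\iota(v)$, with
\[
\|z-v\|\le16\max\{2\dist(z,X),h\}.
\]
\end{lemma}

\begin{proof}
We may assume $X\ne\{0\}$.

\emph{The lattice.} We use the greedy argument of Rogers \cite{Rog}. Start with a full-rank lattice $\Lambda\subset X$ whose shortest nonzero vector has norm $1$. Suppose that its covering radius $\rho$ exceeds $2$. The lattice $\frac12\Lambda$ has covering radius $\rho/2$, so it contains a point $x$ with $\dist(x,\Lambda)\ge\rho/2>1$. Then $\Lambda\cup(x+\Lambda)$ is a lattice with minimum norm $1$ and half the covolume.

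The covolume is at least the volume of a ball of radius $1/2$, so this process stops. We obtain a lattice $\Lambda$ with minimum norm $1$ and covering radius at most $2$. A shortest vector is primitive, so $\Lambda$ has a basis $(e_i)$ with $\|e_1\|=1$.

\emph{The index.} Let $Q=\{v\in h\Lambda:\|v\|\le14\}$. For $v=h\sum_ik_ie_i$, let $\bar k_i\in\{0,\dots,n-1\}$ be the residue of $k_i$ modulo $n$, and put
\[
\iota(v)=\bar k_1+2\sum_{i\ge2}n^{i-1}\bar k_i<2n^t .
\]
Let $a=\iota(v)-\iota(v')$. If $|a|\ge n/2$, then $h|a|\ge32>\|v-v'\|$. Otherwise the residues of $v$ and $v'$ agree for all $i\ge2$, and so $v-v'-hae_1\in nh\Lambda=64\Lambda$. This vector has norm less than $28+32$, and hence is zero. This proves \eqref{eq:index}.

\emph{The search.} Let $Z=\{x\in\Lambda:\|x\|\le35\}$. Comparing volumes gives $|Z|\le71^t$. Put $v_0=0$. For $k=1,\dots,j$, let $v_k$ minimize $r(z-v)$ over $v\in v_{k-1}+2^{-k}Z$. Since $0\in Z$, the values $r(z-v_k)$ are nonincreasing and at most $r(z)\le12$. Hence $v_j\in Q$, and $r$ is evaluated only at vectors of norm at most $30$.

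Let $\delta=\dist(z,X)$. We show by induction that
\[
r(z-v_k)\le16\max\{2\delta,2^{-k}\}.
\]
This holds for $k=0$. If $\delta>2^{-k}$, the bounds for $k-1$ and $k$ coincide, and monotonicity suffices. If $\delta\le2^{-k}$, let $v^*\in X$ be nearest to $z$. The induction hypothesis gives $\|v^*-v_{k-1}\|\le33\cdot2^{-k}$. Choose $x\in\Lambda$ within distance $2$ of $2^k(v^*-v_{k-1})$. Then $x\in Z$ and
\[
r(z-v_{k-1}-2^{-k}x)\le4(\delta+2\cdot2^{-k}+\eta)\le16\cdot2^{-k}.
\]

\emph{The network.} It stores $z$, $v_k$, and the residues of the coordinates of $v_k$ in the basis $(he_i)$. One step evaluates $r$ at $|Z|$ points and forms the indicator vector of the first minimizer. The increment of $v_k$ and the residues of that increment are linear in this indicator vector. Each stored residue is updated by one addition and one conditional subtraction of $n$. A step thus has constant depth and size $O(|Z|m\ell+|Z|^2)$. There are $j=O(\ell)$ steps, and $\iota(v_j)$ is linear in the final residues.
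\end{proof}

\begin{lemma}\label{lem:table}
Let $1\le L'\le K'$ and $0<J\le\frac14K'L'\log(eK'/L')$. Every $1$-Lipschitz function on $[0,J]$ is approximated with uniform error at most $131$ by a network of depth $O(L')$ and size $O(K')$.
\end{lemma}

\begin{proof}
The univariate case of \cite[Theorem 1.1]{SYZ} states the following. For positive integers $w,l$, a $J$-Lipschitz function on $[0,1]$ is approximated within $131J/(w^2l^2\log_3(w+2))$ in the uniform norm by a network of width $81(w+2)$ with $11l+20$ hidden layers. Take $w=\lceil\sqrt{K'/L'}\,\rceil$ and $l=\lceil L'\rceil$. Then $w^2l^2\ge K'L'$ and $\log(eK'/L')\le4\log_3(w+2)$. The size is $O(w^2l)=O(K')$. Rescaling the interval finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Replacing $f$ by $f/B$ and $\cP$ by $B^{-\beta}\cP(B\,\cdot)$, we may assume $B=1$. For $g\in\Sigma_s$, Assumption~\ref{a1} gives
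\begin{equation}\label{eq:triv}
\|f\|_{L_p}\le D\,(2\|f-g\|_\xi+1).
\end{equation}
If $K<C_0m^2\log^2K$, no level is admissible and no set $G$ is allowed. By \eqref{eq:triv}, the constant network $\cP(0)$ then suffices. So assume $K\ge C_0m^2\log^2K$.

Add $0$ to $G$, or take $G=\{0\}$ if no set is given. Put $\eta=K^{-2}$, so that $\ell=O(\log K)$. Since $1\le V\le K^2$, we have $\varepsilon_t\ge\eta$ for all $t$. We will choose large absolute constants in the order $C_1,C_2,C_0$.

Call $t$ \emph{active} if it is admissible and $C_2\varepsilon_t\le1/2$. For active $t$, let $h_t$ be the power of two in $[C_2\varepsilon_t,2C_2\varepsilon_t)$, and let $n_t=64/h_t$.

\medskip\noindent\emph{Step 1: reduction to a finite input set.}
We take a median over shifted grids, an idea from \cite{Lu}; see also \cite{Sie}. Let $\theta=1/(2m+1)$ and $\chi(x)=(1+x/\theta)_+-(x/\theta)_+$. Outside $(-\theta,0)$ we have $\chi(x)=\mathbf 1\{x\ge0\}$. Suppose that $x\in[0,2^k)$ has fractional part at most $1-\theta$. The updates $x\leftarrow x-2^i\chi(x-2^i)$, for $i=k-1,\dots,0$, return this fractional part. They therefore compute $\lfloor x\rfloor$ in depth and size $O(k)$.

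The vector $y=\tilde f$ lies in $[-m,m]^m$. For each shift $j\in\{0,\dots,2m\}$, use the network above to evaluate
\[
z_i=\eta\big\lfloor(y_i+m)/\eta+j\theta\big\rfloor-m\qquad(1\le i\le m).
\]
Each coordinate violates the condition on the fractional part for at most one shift. So at least $m+1$ shifts give a point $z$ with $\|z-y\|\le\eta$ in the finite set $\mathcal Z=\{z\in(\eta\mathbb Z-m)^m:\|z\|\le2\}$.

We will construct a network $\Psi$ such that $\Psi(z)$ obeys the required error bounds whenever $z\in\mathcal Z$ and $\|z-\tilde f\|\le\eta$. Let $\Phi$ be the median of the $2m+1$ outputs of $\Psi$. Since a majority of them obey the bounds, so does $\Phi$. ReLU networks compute the minimum and maximum of two real numbers exactly. The sorting network of \cite{AKS} thus computes the median in depth $O(\log2m)$ and size $O(m\log2m)$.

\medskip\noindent\emph{Step 2: candidates at an active level $t$.}
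For every $S\subset\{1,\dots,N\}$ with $|S|=t$, we define a finite family of functions $g_{S,v}\in\operatorname{span}\{u_i:i\in S\}$. They have indices $\iota_S(v)\in\{0,\dots,2n_t^t-1\}$ and satisfy
\begin{equation}\label{eq:fam}
\|\tilde g_{S,v}\|\le84,\qquad\|\tilde g_{S,v}-\tilde g_{S,v'}\|\le6h_t|\iota_S(v)-\iota_S(v')| .
\end{equation}
Number the sets $S=\{i_1<\dots<i_t\}$ by $\operatorname{num}(S)=\sum_j\binom{i_j-1}{j}$, a bijection onto $\{0,\dots,\binom Nt-1\}$. We claim that a network of depth $O(\log K)$ and size $C^tmT_t\log^2K$ outputs at most $T_t$ triples $(\tilde g_{S,v},\operatorname{num}(S),\iota_S(v))$, one of which satisfies
\begin{equation}\label{eq:cand}
\|z-\tilde g_{S,v}\|\le C(\delta_t+h_t),\qquad\text{where }\delta_t=\min_{g\in\Sigma_t}\|z-\tilde g\| .
\end{equation}

If $T_t=\binom Nt$, apply Lemma~\ref{lem:lat} with $h=h_t$ to all the spaces $\operatorname{span}\{\tilde u_i:i\in S\}$ in parallel. Let $g_{S,v}$ be any function in $\operatorname{span}\{u_i:i\in S\}$ with sample vector $v$. The claim follows.

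Otherwise $T_t=N^2$ and Assumption~\ref{a2} holds. We find one support by iterative hard thresholding \cite{BD}, and recall its standard analysis \cite[Chapter 6]{FR}. Put $z'=z/\sqrt m$ and $w^0=0$. Obtain $w^{k+1}$ by keeping $t$ entries of largest modulus of $\zeta=w^k+A^\top(z'-Aw^k)$. For any $t$-sparse $w$,
\[
\zeta-w=(I-A^\top A)(w^k-w)+A^\top(z'-Aw).
\]
Let $\Gamma$ be the union of the supports of $w$ and $w^{k+1}$. Since $\|w^{k+1}-\zeta_\Gamma\|_2\le\|w-\zeta_\Gamma\|_2$, Assumption~\ref{a2} gives
\[
\|w^{k+1}-w\|_2\le2\|(\zeta-w)_\Gamma\|_2\le\tfrac12\|w^k-w\|_2+\sqrt5\,\|z'-Aw\|_2 .
\]
Hence $\|w^k-w\|_2\le2^{-k}\|w\|_2+5\|z'-Aw\|_2$. Taking $w=0$ shows that $\|w^k\|_2\le10$. Next take $w$ with $\|z'-Aw\|_2=\delta_t\le2$, so that $\|w\|_2\le5$. For $k=\lceil\log_2(1/\eta)\rceil$ we obtain $\|z'-Aw^k\|_2\le7(\delta_t+\eta)$.

Let $S$ be the set kept in the last iteration. Apply Lemma~\ref{lem:lat} in $(\R^t,\|\cdot\|_{2,t})$, with $X=\R^t$ and $h=h_t$, to the vector $\sqrt t\,w^k_S/5$, whose norm is at most $2$. Define $g_{S,v}=5t^{-1/2}\sum_jv_ju_{i_j}$. The linear map $v\mapsto\tilde g_{S,v}$ has norm at most $6$, which gives \eqref{eq:fam} and \eqref{eq:cand}.

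Each iteration has constant depth and size $O(mN+N^2)$. The bits $\mathbf 1\{i_j=i\}$ are found from the partial sums of the indicator vector of $S$, in constant depth and size $O(N^2)$. They yield $w^k_S$, $\operatorname{num}(S)$ and $\tilde g_{S,v}$ at a further cost of $O(mN+N^2)$. This proves the claim.

\medskip\noindent\emph{Step 3: one table for all candidates.}
Assign consecutive blocks of integers to the pairs $(t,S)$ with $t$ active, ordered by $t$ and then by $\operatorname{num}(S)$. The block of $(t,S)$ has length $4n_t^t$. The \emph{address} of $g_{S,v}$ is the left end of its block plus $n_t+\iota_S(v)$. For fixed $t$, it is an affine function of $\operatorname{num}(S)$ and $\iota_S(v)$. At this address define
\[
U=\frac{\cP(g_{S,v})-\cP(0)}{(6Dh_t)^\beta}.
\]
By \eqref{eq:fam} and Assumption~\ref{a1}, $|U|\le n_t^\beta\le n_t$. For addresses $a,a'$ in the same block, the same facts give $|U(a)-U(a')|\le|a-a'|^\beta\le|a-a'|$. Addresses in distinct blocks, of levels $t$ and $t'$, differ by at least $n_t+n_{t'}$. Thus $U$ is $1$-Lipschitz on the set of all addresses.

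Extend $U$ to a $1$-Lipschitz function on $[0,J]$, where $J$ is the total length of the blocks. Put $\lambda=C_1m$. Since $\binom Nt\le(eN/t)^t$, for large $C_2$ we have
\[
J=\sum_{t\text{ active}}4\binom Ntn_t^t\le\frac{4V}{m^2}\sum_{t\ge1}\Big(\frac{64e}{C_2}\Big)^t\le\frac V{4\lambda^2}.
\]
Let $K'=K/\lambda$ and $L'=\max\{1,L/\lambda\}$. For $C_0\ge C_1$ we have $L\le\lambda L'\le K$. The function $x\log(eK/x)$ increases on $[1,K]$, so $K'L'\log(eK'/L')\ge V/\lambda^2$. Lemma~\ref{lem:table} gives a network $\psi_0$ of depth $O(L')$ and size $O(K')$ with $|\psi_0-U|\le131$. If no level is active, take $\psi_0=0$.

\medskip\noindent\emph{Step 4: selection and error.}
The network $\Psi$ forms records $(\kappa,t,a,o)$ as follows.
\begin{itemize}
\item A candidate from Step 2 has key $\kappa=r(z-\tilde g_{S,v})+h_t$, its level $t$, its address $a$, and offset $o=\cP(0)$.
\item A function $g\in G$ with $\|\tilde g\|\le2$ has $\kappa=r(z-\tilde g)$, $t=a=0$, and $o=\cP(g)$.
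\end{itemize}
It selects a record with the smallest key and outputs $o+(6Dh_t)^\beta\psi_0(a)$, where $h_0=0$. The product uses one multiplication by a bit for each of the $O(\log K)$ active levels.

Let $\hat g\in\Sigma_s$ be the function behind the selected record. Its sample vector is within $\kappa$ of $z$, and $|\Psi(z)-\cP(\hat g)|\le131(6D\kappa)^\beta$. For every $g\in\Sigma_s$, Assumption~\ref{a1} applied to $g-\hat g$ gives
\[
\|f-\hat g\|_{L_p}\le\|f-g\|_{L_p}+D\big(\|\tilde f-\tilde g\|+\eta+\kappa\big).
\]
Therefore
\begin{equation}\label{eq:err}
|\cP(f)-\Psi(z)|\le CD^\beta\big(\|f-g\|_\xi+\eta+\kappa\big)^\beta\qquad(g\in\Sigma_s).
\end{equation}

The record of the zero function shows that $\kappa\le12$. For $g\in\Sigma_t$ we have $\kappa\le C(\|f-g\|_\xi+\varepsilon_t)$. This follows from \eqref{eq:cand} if $t$ is active, and from $\varepsilon_t>1/(2C_2)$ otherwise. For $g\in G$ we have $\kappa\le12(\|f-g\|_\xi+\eta)$, because either $g$ has a record or $\|f-g\|_\xi\ge1$. Inserting these bounds into \eqref{eq:err} proves \eqref{eq:main} and \eqref{eq:code}.

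\medskip\noindent\emph{Step 5: size and depth.}
The $2m+1$ copies of $\psi_0$, with $t$ and $o$ carried alongside, have total size $O(mK')=O(K/C_1)$ and depth $O(1+L/C_1)$. Each copy of $\Psi$ has at most $K$ records, so all other parts have depth $O(\log K)$. Including the padding of the records to a common depth, their total size is at most
\[
Cm\Big(m|G|\log K+\sum_{t\text{ active}}C^tmT_t\log^2K\Big)\le\frac{CK}{C_0}+K\sum_{t\ge1}\Big(\frac C{C_0}\Big)^t .
\]
For large $C_1$ and $C_0$, the size is at most $K$ and the depth is at most $L$. \qed

\subsection{Proof of Corollary~\ref{cor:log}}
If $K$ is below an absolute constant, \eqref{eq:triv} suffices. Otherwise apply Theorem~\ref{thm:main} with $L=\lceil C_0\log K\rceil$, for which $V\ge cK\log^2K$. This covers the admissible levels. If $t$ is not admissible, then $K<C_0^tm^2(eN/t)^t\log^2K$, and so $\log K\le Ct\log(3mN)$. It follows that
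\[
K\log^2K\le C^tm^2(N/t)^t\log^4(3mN).
\]
The second term in the corollary is then at least $cB=cB\varepsilon_t$. \qed

\section{Proofs of the optimality results in Section~\ref{sec:main}}\label{app:low}

The following two reductions are standard. The second is the VC argument of \cite{Y17}.

\begin{lemma}\label{lem:low}
Write $\cE=\cE(F,\xi;K,L)$. There is an absolute constant $C_3$ such that the following hold.
\begin{enumerate}
\item If $f_1,f_2\in F$ have the same samples, then $\cE\ge\frac12\|f_1-f_2\|_{L_p}^\beta$. In particular, $\cE\ge\frac12\delta^\beta$ if $\nu$ has no atoms and $F\supset\{\|h\|_\cC\le\delta\}$.
\item If $F$ contains more than $C_3V^+$ functions with pairwise $L_p$ distances at least $\rho$, then $\cE\ge\frac12\rho^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use $\cP(f)=\|f-f_1\|_{L_p}^\beta$. For the special case, take $f_1=0$ and $f_2=\delta\min\{1,k\dist(\cdot,\xi)\}$, and let $k\to\infty$.

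For (2), let $f_1,\dots,f_n$ be the separated functions. For $I\subset\{1,\dots,n\}$, the functional
\[
\cP_I(f)=\min\big\{\rho,\ \min_{i\in I}\|f-f_i\|_{L_p}\big\}^\beta-\rho^\beta/2
\]
belongs to $\cH_p^\beta$. Its value at $f_i$ is $-\rho^\beta/2$ for $i\in I$ and $\rho^\beta/2$ otherwise. If $\cE<\rho^\beta/2$, then for some $\phi$ the class $\cN(L,K)$ shatters the $n$ points $\phi(\tilde f_i)\in\R^K$.

After deleting neurons with no nonzero incoming weight or bias, a network in this class has at most $K$ hidden neurons. Its nonzero weights form one of $e^{O(K\log K)}$ graphs. By \cite{BHLM}, a fixed ReLU architecture with $W$ parameters, $L$ layers and $W'$ neurons has VC dimension $O(\min\{WL\log W,WW'\})$. Each graph thus has VC dimension at most $k=\lceil CV^+\rceil$. If $n\ge k$, Sauer's lemma gives $2^n\le e^{O(K\log K)}(en/k)^k$. Since $K\log K\le V^+$, it follows that $n\le C_3V^+$.
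\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
The set $\Sigma_{2s}$ is a finite union of finite-dimensional spaces. If $D_*=\infty$, it therefore contains a function $g$ with $\tilde g=0$ and $\|g\|_{L_p}>0$. Write $g=g_1-g_2$ with $g_1,g_2\in\Sigma_s$, and rescale so that both lie in $F$. Lemma~\ref{lem:low}(1) proves the first statement.

For the second statement, the bound $\frac12(D_*\delta/4)^\beta$ follows from Lemma~\ref{lem:low}(1) if $D_*\le4$. If $D_*>4$, choose $g=g_1-g_2$ with $g_1,g_2\in\Sigma_s$, $\max_j|g(\xi_j)|=1$ and $\|g\|_{L_p}\ge1+D_*/4$. Let $h$ be $g$ clipped to $[-1,1]$. For small $\delta$, the functions $\delta g_1$ and $\delta(g_2+h)$ lie in $F$. They have the same samples and $L_p$ distance at least $D_*\delta/4$, which gives the same bound.

Finally, $F$ contains an $L_p$ ball of some radius $R>0$, independent of $\delta$, in an $s$-dimensional space. By volume, this ball contains at least $(R/\rho)^s$ points at pairwise distance at least $\rho$. Apply Lemma~\ref{lem:low}(2) with $\rho=R(2C_3V^+)^{-1/s}$.
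\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} The constant network $\cP(0)$ has error at most $2^\beta$, so we may assume $\Delta(V)<1/2$. The minimizing level $t$ then exceeds $3s/4$. Hence $t\ge5$ and $5/t\le7/s$. Dropping the $s-t$ smallest coefficients shows that
\[
\sigma_t(f)\le\delta+\sqrt{5/4}\,\sqrt{1-t/s}\qquad(f\in F_{s,\delta}).
\]
If $t$ is admissible, apply Theorem~\ref{thm:main} with $B=3$ and $D=2/\sqrt3$.

Otherwise $K<C_0^tm^2N^2\log^2K$. Since $\log^2K\le CK^{1/5}$, this gives $V\le K^2\le C^t(mN)^5$. Consequently
\[
\Delta(V)\ge\frac NtV^{-1/t}\ge c\,(N/t)^{1-5/t}\,t^{-5/t}m^{-5/t}\ge c\,m^{-7/s},
\]
and the constant network again suffices.

\emph{Lower bound.} Lemma~\ref{lem:low}(1) gives $\cE\ge\delta^\beta/2$. Write $\Delta=\Delta(V^+)\in(0,1]$. Let $t\le s$ be the least integer with $\sqrt{1-t/s}\le\Delta/2$. Then $t\ge1$, and the minimality of $t$ and the definition of $\Delta$ give
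\[
\sqrt{(s-t+1)/s}>\Delta/2,\qquad(N/t)^t\ge V^+(\Delta/2)^t .
\]
A given $s$-subset of $\{1,\dots,N\}$ shares at least $t$ elements with at most $\binom st\binom{N-t}{s-t}$ such subsets. A greedy choice therefore gives a family of $s$-subsets whose pairwise intersections have fewer than $t$ elements, of cardinality at least
\[
\frac{\binom Ns}{\binom st\binom{N-t}{s-t}}=\frac{\binom Nt}{\binom st^2}\ge(N/t)^t4^{-s}\ge V^+(\Delta/8)^s .
\]
On each support $S$ in this family, consider coefficient vectors in the cube $[\frac1{2\sqrt s},\frac1{\sqrt s}]^S$. They define functions in $F_{s,0}$. Vectors on different supports are at distance at least $\frac12\sqrt{(s-t+1)/s}>\Delta/4$.

The Euclidean unit ball of $\R^s$ has volume at most $(2\pi e/s)^{s/2}$. Each cube thus contains at least $(9\rho)^{-s}$ points at pairwise distance at least $\rho$. Take $\rho=c\Delta$ with $c\le1/4$. We obtain at least $V^+(72c)^{-s}$ functions at pairwise $L_2$ distance at least $\rho$. For small absolute $c$, this number exceeds $C_3V^+$, and Lemma~\ref{lem:low}(2) applies.

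The last statement follows from $V^+\le V/\gamma$ and $\Delta(V/\gamma)\ge\gamma\Delta(V)$.
\end{proof}

\section{Proofs of Section~\ref{sec:ex}}\label{app:ex}

We prove both corollaries together, with $p=q=2$. Constants may depend on $a,b,d,H$.

For $A_1^\alpha$, use the blocks $I_j=\{i:2^j\le i<2^{j+1}\}$, and put $a=\alpha$ and $d=1$ in the formulas below, whatever the domain is. For $W_A^{a,b}$, use the real trigonometric system with $H=\sqrt2$, and let $I_j$ index its elements with frequencies in $\Gamma_j$. In both cases
\[
N_j:=|I_j|=2^j\binom{j+d-1}{d-1}.
\]
Put $R_j=2^{-aj}\max\{j,1\}^{(d-1)b}$. Then $2\le N_{j+1}/N_j\le2d$ and $R_jN_j^{-1/2}\asymp\varrho(N_j+2)$.

Let $F$ denote the class in question. Every $f\in F$ is a uniformly convergent sum of blocks $f_j=\sum_{i\in I_j}c_iu_i$ with $\sum_{i\in I_j}|c_i|\le R_j$. Conversely, $F$ contains every single block with $\sum_{i\in I_j}|c_i|\le c_0R_j$. Here $c_0=2^{-\alpha}$ in the first case and $c_0=2^{-1/2}$ in the second.

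\subsection{Upper bounds}
We construct a set $G$ for \eqref{eq:code} by Maurey's empirical method; see \cite{Carl}. Fix $j_0$, let $n=N_{j_0}$, and write $l=|j-j_0|$. Put
\[
k_j=\big\lfloor n(R_j/R_{j_0})^2(1+l)^4\big\rfloor .
\]
Let $G_j$ be the set of averages of $k_j$ elements of $\{0\}\cup\{\pm R_ju_i:i\in I_j\}$, with repetition allowed. If $k_j=0$, let $G_j=\{0\}$. The sum set $G=\sum_jG_j$ does not depend on $\xi$.

\emph{Accuracy.} The Hilbert seminorm $(\|f\|_{L_2}^2+\|\tilde f\|^2)^{1/2}$ dominates $\|f\|_\xi$, and it is at most $\sqrt2H$ on each $u_i$. The block $f_j$ is the mean of a random element of $\{0\}\cup\{\pm R_ju_i:i\in I_j\}$. Computing the variance of an average of $k_j$ independent copies gives $g_j\in G_j$ with
\[
\|f_j-g_j\|_\xi\le\frac{\sqrt2HR_j}{\sqrt{\max\{k_j,1\}}}\le\frac{2HR_{j_0}}{\sqrt n\,(1+l)^2}.
\]
For $k_j=0$ this holds with $g_j=0$. Summing over $j$, we get
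\begin{equation}\label{eq:maurey}
\min_{g\in G}\|f-g\|_\xi\le C\varrho(n+2)\qquad\text{for all $f\in F$ and all $\xi$}.
\end{equation}

\emph{Cardinality and sparsity.} We have
\[
N_j\le n2^{j-j_0}(1+l)^C,\qquad k_j\le n2^{-2a(j-j_0)}(1+l)^C,\qquad|G_j|\le\binom{2N_j+k_j}{k_j}.
\]
We use $\log\binom{x+y}x\le x\log(e(1+y/x))$, whose right side increases in both variables. Take $x=2N_j$ for $j\le j_0$ and $x=k_j$ for $j>j_0$. This gives
\[
\log|G_j|+\min\{N_j,k_j\}\le Cn\,2^{-\min\{1,2a\}l}(1+l)^C .
\]
Hence $\log|G|\le C_4n$ for a constant $C_4$, and $s:=\sum_j\min\{N_j,k_j\}\le Cn$. Moreover, $k_j=0$ for $j\ge j_0+C\log(2n)$. The blocks with $k_j\ge1$ therefore form a dictionary $\cD_N$ with $N\le(2n)^C$ and $G\subset\Sigma_s$. Only the inequalities $|I_j|\le N_j$ were used, so the argument also covers finite dictionaries.

\emph{Conclusion.} Choose the largest $j_0$ with $C_4n\le\frac12\log K$. Then $n\asymp\log K$ and $|G|\le\sqrt K$. Use only the first $\lceil C\log K(\log\log K)^3\rceil$ samples. By Lemma~\ref{lem:rip}, Assumption~\ref{a1} holds with $D=2/\sqrt3$ and with the stated probability. For large $K$, the set $G$ meets the size condition of Theorem~\ref{thm:main}. Now \eqref{eq:code}, with $B=H\sum_jR_j$, and \eqref{eq:maurey} give the error $C\varrho(\log K)^\beta$.

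\subsection{Lower bounds}
Choose the first $j$ for which $n=N_j$ satisfies $e^{n/8}>C_3K^2$. Then $n\asymp\log K$. By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ vectors $\epsilon\in\{\pm1\}^{I_j}$ at pairwise Hamming distance at least $n/4$. The functions $c_0R_jn^{-1}\sum_i\epsilon_iu_i$ lie in $F$ and have pairwise $L_2$ distance at least $c_0R_jn^{-1/2}$. Since $V^+\le K^2$, Lemma~\ref{lem:low}(2) gives $\cE\ge c\varrho(\log K)^\beta$.

Finally, choose the first $j$ with $N_j>m$. Some nonzero combination of the functions in block $j$ vanishes on $\xi$. Scale its coefficients to have $\ell_1$ norm $c_0R_j$. It then lies in $F$ and has $L_2$ norm at least $c_0R_jN_j^{-1/2}$. Comparing it with $0$ in Lemma~\ref{lem:low}(1) gives $\cE\ge c\varrho(m+2)^\beta$. \qed

\end{document}
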